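\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\X}{\mathbf X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Al}{\operatorname{Alarm}}

\begin{document}

\title[Optimistic Initialization without Resets]{Optimistic Initialization and Greediness Compete with Every Learner, in Polynomial Time and without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study reinforcement learning along a single trajectory, when the environment belongs to an arbitrary given list of $N$ Markov decision processes. The paired optimistic initial model (POIM) algorithm uses a prior in which every disagreement between two candidates leads to an imaginary garden of Eden, and it heads for this garden greedily. Suppose that some learner, with unlimited computing power, has $T$-step regret at most $R(M)$ in each candidate $M$, from each initial state. We prove that for every integer $k\ge1$, (i) given $R$, POIM has regret $\widetilde O(kT^{1/k}\log N)\,(R(M)+1+D+\sqrt{DT})$ in every $M$, where $D$ is the bias span of $M$; (ii) without $R$, it competes with the minimax regret of the list in the same way; (iii) its running time is polynomial for fixed $k$, and quasi-polynomial for the choice of $k$ that makes the ratio polylogarithmic. No structure is assumed of the list. We know of no earlier efficient algorithm with such a guarantee in the absence of resets. Competing from a single initial state is impossible unless $\mathrm{NP}=\mathrm{RP}$.
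\end{abstract}

\maketitle

\section{Introduction}

Prior knowledge can make reinforcement learning much faster, if the agent has a tractable way of using it. Szita and L\H{o}rincz \cite{SL09} proposed a simple recipe for one kind of knowledge, the factored structure of a Markov decision process (MDP). They add an imaginary, highly rewarding ``garden of Eden'' to the initial model, update the model in the ordinary way, and act greedily with the help of an approximate planner. Other kinds of knowledge have received algorithms and analyses of their own. We ask whether the recipe can exploit \emph{any} prior knowledge about as well as the best learner designed for it. As in \cite{SL09}, the agent is never reset, and it must do its own planning in polynomial time.

There are two obstacles. First, the best learner may pay for information by taking actions that are optimal in no candidate environment. Methods that follow the optimal policy of a plausible candidate never do this. Second, without resets, a single experiment may be a walk that lasts for a large part of the agent's life. The general theory of learning in model classes \cite{FKQR21,FGH23} is episodic, and it leaves the optimization over policies to the user. Cutting the trajectory into artificial episodes incurs a loss at every cut. The episodes must then grow polynomially with the lifetime $T$, and any polynomial dependence on their length spoils the exponent of the regret.

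We overcome both obstacles for every explicitly listed class of MDPs. The \emph{paired optimistic initial model} (POIM) algorithm matches the regret of any other learner, in each member of the class separately. It loses a factor $T^{\epsilon}\log N$, where $N$ is the size of the class and $\epsilon>0$ is any fixed number, and its guarantee does not go below the size of the chance fluctuations of the total reward. In quasi-polynomial time, the factor $T^\epsilon$ becomes polylogarithmic.

The garden of Eden has a computational role here. Planning under an ordinary prior is hard even to approximate. Under our prior, any step that tells two candidates apart may lead to the garden, so the planner need not consider what to do after it has learned something. We show that what remains is, up to absolute constants, a covering problem in a \emph{single} MDP. This problem can be solved approximately for very long horizons.

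Section~\ref{s:notation} fixes the notation and Section~\ref{s:lit} discusses earlier work. Section~\ref{s:blocks} presents the initial model and the planner, and Section~\ref{s:learn} the algorithm and its guarantees. Complete proofs are given in the appendices.

\section{Basic concepts and notations}\label{s:notation}

An MDP $M$ has a finite state set $\X$, a finite action set $A$, a reward function $r:\X\times A\to[0,1]$ and transition probabilities $P_M(y\mid x,a)$. A \emph{class} $\cC$ is an explicit list of $N$ MDPs that differ only in their transitions. Random or unknown rewards with finitely many values are covered by making the last reward part of the state. A \emph{policy} may be randomized and may depend on the whole history, so every learning algorithm is a policy. The reward collected in the first $t$ steps is $G_t=\sum_{s<t}r(x_s,a_s)$.

\subsection{Regret}

Let $g_M$ be the least $g$ for which the Bellman inequalities
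\begin{equation}\label{e:bellman}
 g+h(x)\ \ge\ r(x,a)+\sum_y P_M(y\mid x,a)h(y)\qquad(x\in\X,\ a\in A)
\end{equation}
have a solution $h$. Let $D_M$ be the least span $\max h-\min h$ of a solution with $g=g_M$. Both can be found by linear programming, and $0\le g_M\le1$. If $M$ is weakly communicating, then $g_M$ is its optimal average reward, and $D_M$ is at most the span of the optimal bias, which is at most the diameter \cite{Put94,BT09}.

Fix a lifetime $T\ge2$. The \emph{regret} in $M$ is $Tg_M-G_T$.

\begin{defn}[Achievable profile]
A function $R:\cC\to[0,\infty)$ is \emph{achievable} if there is a policy whose expected regret is at most $R(M)$ in every $M\in\cC$, from every initial state. The \emph{minimax regret} $R^*$ is the infimum of the achievable constants.
\end{defn}

The chance fluctuations of the total reward are measured by
\[
 \sigma_M:=1+D_M+\sqrt{D_M\,g_M\,T}.
\]

\subsection{Distances between models}

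The squared Hellinger distance of two distributions is
$d(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$. Since $\sqrt d$ is a metric,
\begin{equation}\label{e:triangle}
 d(p,p'')\le 2d(p,p')+2d(p',p'').
\end{equation}
Given an initial state and a horizon $n$, let $P^\pi_M$ be the law of the trajectory $(x_0,a_0,\dots,x_n)$ of policy $\pi$ in $M$. We use a local and a global distance:
\[
 d_{M,M'}(x,a):=d\bigl(P_M(\cdot\mid x,a),P_{M'}(\cdot\mid x,a)\bigr),\qquad
 d^\pi(M,M'):=d(P^\pi_M,P^\pi_{M'}).
\]

\begin{defn}[Alarm probability]
For an MDP $Q$ and $f:\X\times A\to[0,1]$, let
\[
 \Al^\pi_Q(f):=\E^\pi_Q\Bigl[1-\prod_{t<n}\bigl(1-f(x_t,a_t)\bigr)\Bigr].
\]
\end{defn}
If an alarm rings at step $t$ with probability $f(x_t,a_t)$, without affecting the trajectory, this is the probability that it rings at least once.

\section{Related literature}\label{s:lit}

The garden of Eden construction that we start from was developed for flat MDPs in \cite{SL08} and for factored MDPs in \cite{SL09}. The use of planners with a multiplicative guarantee inside a learning algorithm goes back to \cite{KK99}.

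\subsection{Planning with several models}

Finding the best adaptive policy for a list of MDPs is PSPACE-hard \cite{SKD21}, and planning stays NP-hard when the MDPs are well separated \cite{CDGR24}. A popular shortcut is to plan in the mean MDP with an additive bonus \cite{KN09,SSL10}. For priors that are independent across the steps of an episode, such a bonus can represent the information gain exactly \cite{HL22}. In general it counts the same information again at every step.

The closest algorithmic precedent is the work of Gupta, Nagarajan and Ravi \cite{GNR17}. They identify a hidden scenario by walking in a known undirected metric and making noiseless tests. They plan along the majority outcomes and solve a group Steiner type problem. We follow this outline, but for us the motion itself is directed, random and unknown, the evidence is noisy, and the cost is regret.

Trade-offs between a ratio $n^\epsilon$ in polynomial time and a polylogarithmic ratio in quasi-polynomial time are familiar in directed covering problems \cite{Cha99,CP05,BLR25}. Our linear program and its analysis adapt ideas from this literature and from \cite{GKR00}. We claim no novelty for the trade-off itself.\footnote{We also recall a guarantee of this kind for MDPs with submodular rewards, due to Rohwedder and Zenklusen, but have not been able to check the reference.}

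\subsection{Reinforcement learning in general classes}

\textbf{With resets.} The decision-estimation coefficient gives upper and lower bounds on the minimax regret of an episodic class, with a gap governed by $\log N$ \cite{FKQR21,FGH23}. The associated algorithms solve a saddle-point problem over distributions of policies. Posterior sampling, even in its optimistic form, can be far from optimal \cite{FGQRS22}.

\textbf{Without resets.} The class of all MDPs of a given diameter or span is well understood \cite{JOA10,BT09,BZ24}. For general classes there are asymptotically optimal rules under recurrence assumptions \cite{GL97}, sample complexity bounds linear in $N$ \cite{LHS13}, and regret bounds under eluder-type conditions \cite{HZY24}. These results do not compare an efficient learner with the best learner for the given class at a finite time.

\textbf{Unequal guarantees.} For ordinary multi-armed bandits, the possible trade-offs between regret bounds in different environments were determined in \cite{Lat15}.

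\section{Building blocks of POIM}\label{s:blocks}

POIM is built from an optimistic prior and an approximate planner for it.

\subsection{The paired optimistic initial model}

For two MDPs $M$ and $M'$, let $M\wedge M'$ be the MDP with an extra absorbing state $x_E$, the garden of Eden, and with transitions
\[
 P(y\mid x,a)=\sqrt{P_M(y\mid x,a)P_{M'}(y\mid x,a)}\quad(y\in\X),\qquad
 P(x_E\mid x,a)=d_{M,M'}(x,a).
\]
A trajectory $\omega$ that avoids $x_E$ has probability $\sqrt{P_M^\pi(\omega)P_{M'}^\pi(\omega)}$ in this MDP. So the garden is reached with probability $d^\pi(M,M')$.

Given two sets of candidates $S_0$ and $S_1$, the initial model is the uniform prior on the MDPs $M\wedge M'$ with $(M,M')\in S_0\times S_1$. Let $L(M)$ be the likelihood in $M$ of the transitions observed since the initialization. Bayes' rule gives the posterior $\mu_0\otimes\mu_1$, where
\begin{equation}\label{e:posterior}
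 \mu_i(M)=\frac{\sqrt{L(M)}}{W_i}\quad(M\in S_i),\qquad W_i=\sum_{M\in S_i}\sqrt{L(M)}.
\end{equation}
The two factors are tempered posteriors, as in \cite{Zha06}. We regard the garden as infinitely attractive, so being greedy means maximizing the probability of getting there:
\begin{equation}\label{e:eden}
 e(\pi):=\E_{M\sim\mu_0,\,M'\sim\mu_1}\,d^\pi(M,M').
\end{equation}

\subsection{The checkpoint planner}\label{ss:planner}

The planner receives a finite family $\cF$ of MDPs, distributions $\mu_0,\mu_1$ on $\cF$, an initial state, a horizon $n$, and positive integers $k,b$ with $b^k\ge n$. It works in two steps.

\textbf{The consensus MDP.} For each $(x,a)$ and $M\in\cF$, let $s(M)$ be the least $s$ such that
\[
 \mu_0\{M':d_{M,M'}(x,a)\le s\}>1/2.
\]
The consensus MDP $Q$ copies its transition probabilities at $(x,a)$ from a member of $\cF$ that minimizes $s(M)$. This is the median trick for metric spaces (see \cite{HS16}), applied to each $(x,a)$ separately. We will show that $e(\pi)$ is within absolute constants of
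\[
 U(\pi):=\sum_{M\in\cF}\bigl(\mu_0(M)+\mu_1(M)\bigr)\Al_Q^\pi(d_{M,Q}).
\]

\textbf{The linear program.} A \emph{block} of level $j\in\{0,\dots,k\}$ is a nonempty set of time steps of the form $[ib^j,(i+1)b^j)\cap[0,n)$. A \emph{node} of level $j$ consists of a block of level $j$, together with the states at the beginnings of the blocks of levels $j,\dots,k$ that contain it. These states are the \emph{checkpoints}. A trajectory visits exactly one node for each block.

The nodes form a tree. The parent of a node is obtained by passing to the enclosing block and forgetting the lowest checkpoint. A leaf $u$ records the time, the current state $x(u)$ and the higher checkpoints. The next leaf is determined by the current leaf and the next state, so $Q$ induces an MDP on the leaves. Its \emph{occupancy measures} are the vectors $q\ge0$ with
\[
 \sum_a q(u_0,a)=1,\qquad \sum_a q(u',a)=\sum_{u,a}q(u,a)\,Q(u'\mid u,a)\quad(u'\ne u_0),
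\]
where $u_0$ is the initial leaf. Every node $u$ determines the leaf visited at the first step of its block. We write $q(u)$ for the total occupancy of that leaf, which is the probability of visiting $u$. The planner solves
\begin{equation}\label{e:LP}
\begin{aligned}
 \text{maximize }\ &\sum_{M\in\cF}\bigl(\mu_0(M)+\mu_1(M)\bigr)c_M(\mathrm{root})\\
 \text{subject to }\ &q\text{ is an occupancy measure},\\
 &0\le c_M(u)\le q(u)&&\text{for all nodes }u,\\
 &c_M(u)\le\textstyle\sum_{u'\text{ child of }u}c_M(u')&&\text{for inner nodes }u,\\
 &c_M(u)\le\textstyle\sum_a q(u,a)\,d_{M,Q}(x(u),a)&&\text{for leaves }u.
\end{aligned}
\end{equation}
It returns the optimal value $\Lambda$ and the policy $\pi(a\mid u)=q(u,a)/q(u)$. At leaves with $q(u)=0$ the policy takes a fixed action. There are at most $(k+1)n|\X|^k$ nodes.

\begin{thm}\label{t:planner}
The output $(\pi,\Lambda)$ of the checkpoint planner satisfies
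\[
 \tfrac1{30}\max_{\pi'}e(\pi')\ \le\ \Lambda\ \le\ 6000\,kb\,e(\pi),
\]
where the maximum is over all policies.
\end{thm}

The approximation ratio is thus $O(kn^{1/k})$. Nothing similar holds for reaching a goal under an ordinary prior. To see this, take a graph on $n$ vertices and let the agent accept or reject the vertices one by one. In the MDP of vertex $v$, the agent falls into a dead state when it rejects $v$ or accepts a neighbor of $v$; otherwise it reaches the goal. Under the uniform prior, the best success probability is the independence number divided by $n$. This is NP-hard to approximate within $n^{1-\epsilon}$ \cite{Zuc07}.

\section{Learning without resets with an optimistic initial model}\label{s:learn}

\subsection{The algorithm}

POIM is given a profile $R$. The \emph{budget} $B(M)$ of a candidate is the least power of two that is at least $\min\{T,\,21(R(M)+\sigma_M)\}$. We also set
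\[
 K=\lceil\log_2T\rceil,\quad b=\lceil(T+1)^{1/k}\rceil,\quad
 \rho=\frac1{720000\,kb},\quad J=\Bigl\lceil\frac1\rho\ln\frac{24KN^2}{\delta}\Bigr\rceil .
\]

The algorithm keeps a set $\cP$ of plausible candidates and goes through stages $j=1,\dots,K$, with time scales $m=\min\{2^j,T\}$. A stage consists of \emph{duels}. In a duel, POIM picks an \emph{anchor} $M_0\in\cP$ of least budget, with $g_0=g_{M_0}$ and $B_0=B(M_0)$. It initializes its model with the sets
\begin{equation}\label{e:sides}
\begin{aligned}
 S_0&=\{M\in\cP:\ B(M)=B_0,\ m|g_M-g_0|\le B_0\},\\
 S_1&=\begin{cases}\{M\in\cP:\ m|g_M-g_0|>3B(M)\}&\text{if }m<T,\\ S_0&\text{if }m=T.\end{cases}
\end{aligned}
\end{equation}
It then makes $J$ attempts to reach the garden, called \emph{rounds}, and discards the less likely of the two sets.

A round begins wherever the previous one ended. Let $\widetilde G_t$ be the reward of its first $t$ steps, with each term rounded up to a multiple of $1/T$. The round ends as soon as
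\begin{equation}\label{e:stop}
 t=m\qquad\text{or}\qquad \widetilde G_t<g_0t-2B_0 .
\end{equation}
A round that lasts for $T$ steps counts as reaching the garden.

To plan a round, we replace each $M\in S_i$ by an MDP on the triples $(x,t,\widetilde G_t)$ and three absorbing states $\bot,\bot_0,\bot_1$. This MDP simulates the round in $M$. When the round is over, it moves to $\bot$ if $t<T$, and to $\bot_i$ if $t=T$. The planner is applied to these MDPs, of which there are at most $2N$, with the weights (\ref{e:posterior}) and horizon $m+1$. Then (\ref{e:eden}) becomes
\begin{equation}\label{e:round}
 1-e(\pi)=\sum_{\omega}\Bigl(\E_{M\sim\mu_0}\sqrt{P^\pi_M(\omega)}\Bigr)\Bigl(\E_{M\sim\mu_1}\sqrt{P^\pi_M(\omega)}\Bigr),
\end{equation}
where $\omega$ runs over the trajectories of complete rounds that are shorter than $T$.

\begin{algorithm}[ht]
\caption{Paired optimistic initial model.}
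\begin{algorithmic}
\STATE \textbf{input:} $\cC$, $T$, $R$, $k$, $\delta$
\STATE $\cP:=\cC$; $j:=1$
\REPEAT
 \STATE $m:=\min\{2^j,T\}$; choose an anchor and form $S_0,S_1$ by (\ref{e:sides})
 \IF{$S_1=\emptyset$}
  \STATE $j:=j+1$
 \ELSE
  \STATE initialize the model with the uniform prior on $S_0\times S_1$
  \FOR{$J$ rounds, or until $W_0W_1=0$}
   \STATE get $(\pi,\Lambda)$ from the planner; \textbf{give up} if $\Lambda<1/120$
   \STATE follow $\pi$ for one round and update the model by Bayes' rule
  \ENDFOR
  \STATE \textbf{if} $W_1<W_0$ \textbf{then} $\cP:=\cP\setminus S_1$ and $j:=j+1$; \textbf{else} $\cP:=\cP\setminus S_0$
 \ENDIF
\UNTIL{$T$ steps have been taken (if $\cP=\emptyset$, act arbitrarily)}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We compare the reward that POIM actually collects with that of an arbitrary competitor. POIM does not have access to the competitor. It sees only the numbers $R(M)$.

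\begin{thm}\label{t:main}
Let $\cC$ be any class of $N$ MDPs, and let $T\ge2$, $k\ge1$, $\delta\in(0,1)$ and $R:\cC\to[0,\infty)$.
\begin{enumerate}
\item[(i)] If $R$ is achievable, then POIM never gives up.
\item[(ii)] In every $M\in\cC$ and from every initial state, with probability at least $1-\delta$,
\[
 tg_M-G_t\ \le\ C\,k\,T^{1/k}\,\log T\,\log\frac{NT}{\delta}\,\bigl(R(M)+\sigma_M\bigr)
\]
for all $t\le T$ up to the time, if any, when POIM gives up. Here $C$ is an absolute constant.
\item[(iii)] The total running time is $(|\X|T)^{O(k)}$ times a polynomial in the size of the input.
\end{enumerate}
\end{thm}

For the minimax regret, no input besides the class is needed.

\begin{cor}\label{c:minimax}
Let $\sigma=\max_M\sigma_M$. There is an algorithm with the running time above that receives only $\cC,T,k,\delta$, and whose regret in every $M\in\cC$ is
\[
 O\Bigl(kT^{1/k}\log T\,\log\frac{NT}{\delta}\Bigr)\,(R^*+\sigma)
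\]
with probability at least $1-\delta$. For $k=K$ the ratio is $O(\log^2T\,\log(NT/\delta))$.
\end{cor}

For example, suppose that the spans and $\log N$ are $T^{o(1)}$. If any learner has regret $T^\alpha$ with $\alpha\ge1/2$, then regret $T^{\alpha+\epsilon}$ is attainable in polynomial time, for every fixed $\epsilon>0$.

\emph{Proof sketch.} The full argument is in Appendix~\ref{a:main}. It has three parts.

\subsubsection{The model is optimistic}
A learner with small regret keeps its total reward close to the line $t\mapsto g_Mt$ of the true MDP. The lines of $S_0$ and $S_1$ move apart within $m$ steps. So the competitor, used as a policy for one round, tells the two sets apart before (\ref{e:stop}) stops it. In our model it therefore reaches the garden with constant probability, and the planner finds a policy that does so with probability $\rho$.

\subsubsection{Failures refute one side}
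The real agent never reaches the garden. After $J$ failures the model has become very unlikely compared with the truth, so the lighter of its two sides cannot contain the true MDP.

\subsubsection{Rounds are few and cheap}
There are $O(\log T)$ duels. The anchor has the smallest budget, so the stopping rule limits the regret of a round to $O(B(M))$ for all plausible $M$ at once.

\medskip
We asked the competitor to do well from every initial state, as is usual for regret bounds without resets \cite{JOA10}. This requirement cannot be removed.

\begin{prop}\label{p:start}
Fix $\epsilon<1/2$. Consider algorithms that receive a class of communicating MDPs, an initial state $x_0$, the lifetime $T$, and a constant $R$ that some policy achieves from $x_0$. If such an algorithm runs in randomized time polynomial in $T$ and the input, and always has expected regret $O(T^\epsilon\log N)(R+\sigma_M)$, then $\mathrm{NP}=\mathrm{RP}$.
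\end{prop}

\section{Discussion}

One prior and one planner serve all classes of MDPs, and the cost of learning without resets can be brought close to its optimum in polynomial time. POIM has two ingredients beyond the recipe of \cite{SL09}. It initializes its model $O(\log T)$ times, and it abandons a plan when the rewards fall behind.

The running time is polynomial in the explicit size of the class, and not in a factored description. For factored MDPs this is unavoidable in general, since planning is intractable already for $N=1$ \cite{LGM01}. However, Appendix~\ref{a:main} uses the planner only through the inequalities of Theorem~\ref{t:planner}. Any planner with such a guarantee for a succinct class gives a learner with the corresponding ratio. We have not optimized the constants, and we make no claim about regret below $\sigma_M$.

We do not know whether a polylogarithmic ratio is possible in polynomial time. It would have a consequence outside learning. Take a directed graph with $N$ groups of vertices, such that from every vertex some walk of length $\ell$ meets all groups. In the $i$th MDP, let the $i$th group lead to an absorbing state, the only state that pays a reward. A learner with ratio $\kappa$ meets each group with constant probability within $O(\kappa^2\ell)$ steps. By repetition it yields a covering walk of length $O(\kappa^2\ell\log N)$. We know of no polylogarithmic approximation for this problem that runs in polynomial time.

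\appendix

\section{The proof of Theorem~\ref{t:planner}}\label{a:planner}

\subsection{General lemmas}

The first lemma is a discrete version of the estimates for Hellinger processes (see \cite{JS03}). It is essential that its constants do not depend on the horizon.

\begin{lem}\label{l:hellinger}
For any two MDPs $M,Q$ and any policy $\pi$,
\[
 \tfrac14\Al^\pi_Q(d_{M,Q})\ \le\ d^\pi(M,Q)\ \le\ 15\Al^\pi_Q(d_{M,Q}).
\]
\end{lem}

\begin{proof}
All expectations are under $P_Q^\pi$. Put $f_t=d_{M,Q}(x_t,a_t)$ and
\[
 Y_t=\prod_{s<t}\sqrt{\frac{P_M(x_{s+1}\mid x_s,a_s)}{P_Q(x_{s+1}\mid x_s,a_s)}},\qquad
 F_t=\prod_{s<t}(1-f_s).
\]
The alarm probability is $p=1-\E F_n=\E\sum_{t<n}F_tf_t$, and $d^\pi(M,Q)=1-\E Y_n$. Given the history up to and including $a_t$, the mean of $Y_{t+1}$ is $(1-f_t)Y_t$. In particular, $Y_t=0$ almost surely when $F_t=0$. With the convention $0/0=0$, both $Y_t/F_t$ and $Y_t^2$ are supermartingales starting from $1$. H\"older's inequality gives
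\[
 \E Y_n\le\bigl(\E[Y_n/F_n]\bigr)^{1/2}\bigl(\E Y_n^2\bigr)^{1/4}\bigl(\E F_n^2\bigr)^{1/4}
 \le(1-p)^{1/4}\le1-p/4,
\]
which is the first inequality.

For the second, let $\tau$ be the first time at which $Y_t>3$, or $n$ if there is none. Then
\[
 \E[F_\tau Y_\tau]=1-\E\sum_{t<\tau}F_tY_t\bigl(1-(1-f_t)^2\bigr)\ge1-6p.
\]
Since $F_\tau\le1$ and $\E Y_\tau^2\le1$, it follows that
\[
 \E[F_\tau(Y_\tau-1)^2]\le2-2\,\E[F_\tau Y_\tau]\le12p .
\]
For $y\ge3$ we have $y\le\frac34(y-1)^2$, so $\E[F_\tau Y_\tau;\,Y_\tau>3]\le9p$. On the event $Y_\tau\le3$ we have $\tau=n$. Hence $\E Y_n\ge\E[F_\tau Y_\tau;\,Y_\tau\le3]\ge1-15p$.
\end{proof}

\subsection{The consensus MDP}

The consensus was chosen for each $(x,a)$ separately. It is nevertheless central for the trajectory laws of all policies at once.

\begin{lem}\label{l:consensus}
For every $M\in\cF$ and every policy $\pi$,
\[
 d^\pi(M,Q)\le480\,\E_{M'\sim\mu_0}d^\pi(M,M').
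\]
\end{lem}

\begin{proof}
Fix $(x,a)$, and let $\bar M$ be the minimizer from which $Q$ was copied there. The sets $\{M':d_{M,M'}\le s(M)\}$ and $\{M':d_{\bar M,M'}\le s(\bar M)\}$ both have $\mu_0$-mass above $1/2$, so they intersect. By (\ref{e:triangle}),
\[
 d_{M,Q}(x,a)\le2s(M)+2s(\bar M)\le4s(M).
\]
By the definition of $s(M)$, the set $\{M':d_{M,M'}(x,a)<s(M)\}$ has mass at most $1/2$. Therefore
\begin{equation}\label{e:half}
 \mu_0\bigl\{M':d_{M,M'}(x,a)\ge\tfrac14d_{M,Q}(x,a)\bigr\}\ge\tfrac12 .
\end{equation}

Now fix a trajectory. Let $f_t=d_{M,Q}(x_t,a_t)$, and let $\chi_t(M')$ be the indicator of the set in (\ref{e:half}) at $(x_t,a_t)$. Then
\begin{align*}
 1-\prod_t\bigl(1-d_{M,M'}(x_t,a_t)\bigr)
 &\ge1-\prod_t\Bigl(1-\frac{\chi_tf_t}4\Bigr)
 =\sum_t\frac{\chi_tf_t}4\prod_{s<t}\Bigl(1-\frac{\chi_sf_s}4\Bigr)\\
 &\ge\frac14\sum_t\chi_tf_t\prod_{s<t}(1-f_s).
\end{align*}
By (\ref{e:half}), the average of the last expression over $M'\sim\mu_0$ is at least $\frac18(1-\prod_t(1-f_t))$. Averaging also over trajectories drawn from $P_M^\pi$, we obtain
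\[
 \Al^\pi_M(d_{M,Q})\le8\,\E_{M'\sim\mu_0}\Al^\pi_M(d_{M,M'}).
\]
Apply Lemma~\ref{l:hellinger} to both sides, with $M$ as the MDP that generates the trajectories. The resulting constant is $15\cdot8\cdot4=480$.
\end{proof}

\begin{cor}\label{c:equiv}
Every policy satisfies $e(\pi)\le30\,U(\pi)$ and $U(\pi)\le6000\,e(\pi)$.
\end{cor}

\begin{proof}
Let $e_i=\E_{M\sim\mu_i}d^\pi(M,Q)$. Lemma~\ref{l:hellinger} gives $U/4\le e_0+e_1\le15U$. By (\ref{e:triangle}), $e\le2(e_0+e_1)\le30U$. Lemma~\ref{l:consensus} gives $e_1\le480e$, and (\ref{e:triangle}) gives $e_0\le2e+2e_1\le962e$. So $U\le4\cdot1442\,e\le6000\,e$.
\end{proof}

\subsection{The linear program}

\begin{lem}\label{l:LP}
The output of the planner satisfies $\max_{\pi'}U(\pi')\le\Lambda\le kb\,U(\pi)$.
\end{lem}

\begin{proof}
Run an arbitrary policy $\pi'$ in $Q$. Let $q(u,a)$ be the probability of visiting leaf $u$ and playing $a$ there. Let $c_M(u)$ be the probability that node $u$ is visited and that the alarm $d_{M,Q}$ rings during its block. This is a feasible solution of (\ref{e:LP}); the constraints at the inner nodes are union bounds. Its value is $U(\pi')$, which proves the first inequality.

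For the second, take the optimal solution and fix $M$. The returned policy is Markov on the leaves and has occupancy measure $q$ in $Q$. Going down from the root, lower the values of $c_M$ at the children of each inner node until their sum equals the value at that node. All constraints remain valid and $c_M(\mathrm{root})$ is unchanged.

When the alarm rings at a leaf $u$, \emph{mark} the ring independently with probability
\[
 c_M(u)\Big/\sum_aq(u,a)\,d_{M,Q}(x(u),a)\ \le\ 1,
\]
where $0/0=0$. The expected number of marks at the leaves below any node $u$ is then $c_M(u)$.

Consider a block, and condition on everything that happened up to its first state. This determines the node $u$ of the block and its first leaf. The later evolution depends on the past only through that leaf. So the conditional expected number of marks in the block is $c_M(u)/q(u)\le1$.

For any time $t$, the set $\{t+1,\dots,n-1\}$ is a disjoint union of at most $k(b-1)$ blocks. Indeed, for each $j<k$, take the level-$j$ blocks that come after $t$ within the level-$(j+1)$ block containing $t$. Hence, given that the first mark occurs at time $t$, the expected total number of marks is at most $1+k(b-1)\le kb$. It follows that
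\[
 c_M(\mathrm{root})=\E[\text{number of marks}]\le kb\,\Pr(\text{there is a mark})\le kb\,\Al^\pi_Q(d_{M,Q}).
\]
Summing over $M$ with the weights $\mu_0(M)+\mu_1(M)$ finishes the proof.
\end{proof}

Theorem~\ref{t:planner} follows from Corollary~\ref{c:equiv} and Lemma~\ref{l:LP}.

\section{The proof of Theorem~\ref{t:main}}\label{a:main}

\subsection{Some bounds for the total reward}

\begin{lem}\label{l:tube}
Let $\pi^\circ$ be a policy that achieves $R$. In every $M\in\cC$ and from every initial state, with probability at least $7/8$ its rewards satisfy
\begin{equation}\label{e:tube}
 |G_t-g_Mt|\le B(M)\qquad\text{for all }t\le T.
\end{equation}
\end{lem}

\begin{proof}
The claim is trivial if $B(M)\ge T$, so assume that $B(M)\ge21(R(M)+\sigma_M)$. We drop $M$ from the notation. Take a solution $h$ of (\ref{e:bellman}) with values in $[0,D]$, and write $(Ph)_t=\sum_yP(y\mid x_t,a_t)h(y)$. Put
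\[
 \Delta_t=g+h(x_t)-r(x_t,a_t)-(Ph)_t\ge0,\qquad \xi_t=h(x_{t+1})-(Ph)_t .
\]
The $\xi_t$ are martingale differences, and
\begin{equation}\label{e:decomp}
 gt-G_t=\sum_{s<t}\Delta_s-\sum_{s<t}\xi_s+h(x_t)-h(x_0).
\end{equation}
Taking expectations at $t=T$ gives $\E\sum_{s<T}\Delta_s\le R+D$.

To bound the variance, let $\bar h=D-h$. By (\ref{e:bellman}), $\bar h(x_t)-(P\bar h)_t\le g$, and so $\bar h(x_t)^2-(P\bar h)_t^2\le2Dg$. Consequently,
\[
 \E\xi_t^2=\E\bigl[\bar h(x_{t+1})^2-(P\bar h)_t^2\bigr]\le\E\bigl[\bar h(x_{t+1})^2-\bar h(x_t)^2\bigr]+2Dg,
\]
and $\sum_{t<T}\E\xi_t^2\le D^2+2DgT$. By Markov's inequality and the maximal inequality for martingales, each of the bounds
\[
 \sum_{s<T}\Delta_s\le16(R+D),\qquad \max_{t\le T}\Bigl|\sum_{s<t}\xi_s\Bigr|\le4\sqrt{D^2+2DgT}
\]
fails with probability at most $1/16$. When both hold, (\ref{e:decomp}) is at most $16R+21D+6\sqrt{DgT}\le B$ in absolute value.
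\end{proof}

\subsection{The POIM model is optimistic}

\begin{lem}\label{l:optimism}
If $R$ is achievable, then $\max_\pi e(\pi)\ge1/4$ at the beginning of every round.
\end{lem}

\begin{proof}
Start $\pi^\circ$ afresh from the current state, and regard the round as an initial segment of its $T$-step run. If $M\in S_0$ and (\ref{e:tube}) holds, then for all $t\le m$,
\[
 \widetilde G_t\ge G_t\ge g_Mt-B_0\ge g_0t-2B_0 .
\]
So in this case the round lasts for all $m$ steps.

Suppose that $m=T$. In every member of $S_0=S_1$, the round is shorter than $T$ with probability at most $1/8$. By the Cauchy--Schwarz inequality, the right-hand side of (\ref{e:round}) is at most $1/8$.

Suppose that $m<T$, and let $M\in S_0$ and $M'\in S_1$. Let $\mathcal E$ be the event that the round lasts for $m$ steps and that $|G_m-g_Mm|\le B_0$. We have seen that $P_M^{\pi^\circ}(\mathcal E)\ge7/8$. On $\mathcal E$,
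\[
 |G_m-g_{M'}m|\ge m|g_{M'}-g_0|-m|g_M-g_0|-B_0>3B(M')-2B_0\ge B(M'),
\]
so $P_{M'}^{\pi^\circ}(\mathcal E)\le1/8$ by Lemma~\ref{l:tube}. The Cauchy--Schwarz inequality, applied on $\mathcal E$ and on its complement, gives
\[
 \sum_\omega\sqrt{P_M^{\pi^\circ}(\omega)P_{M'}^{\pi^\circ}(\omega)}\le\frac2{\sqrt8}<\frac34 .
\]
Averaging over $M$ and $M'$ proves the claim.
\end{proof}

By Theorem~\ref{t:planner}, we then have $\Lambda\ge1/120$ in every round. This proves part (i). The same theorem shows that, whether or not $R$ is achievable, every policy that POIM actually follows satisfies
\begin{equation}\label{e:rho}
 e(\pi)\ge\frac1{120\cdot6000\,kb}=\rho .
\end{equation}

\subsection{The number and the cost of rounds}

\begin{lem}\label{l:count}
POIM starts at most $24K$ duels. If $M\in\cP$ during a round, then each initial segment of that round, of length $t$ and with reward $G_t$, satisfies $tg_M-G_t\le15B(M)$.
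\end{lem}

\begin{proof}
All budgets lie in $\{2,4,\dots,2^K\}$. We claim that throughout a stage with time scale $m$,
\begin{equation}\label{e:invariant}
 m|g_M-g_{M'}|\le6\bigl(B(M)+B(M')\bigr)\qquad\text{for all }M,M'\in\cP .
\end{equation}
This is clear in the first stage, where $m=2$. A stage with $m<T$ ends only when all remaining candidates satisfy $m|g_M-g_0|\le3B(M)$ for one number $g_0$. The time scale then at most doubles, so (\ref{e:invariant}) holds in the next stage. In stage $K$ we have $m=T$ and $W_0=W_1$, so $j$ never exceeds $K$.

Neither $j$ nor $B_0$ ever decreases, so the pair $(j,B_0)$ takes fewer than $2K$ values. Consider the duels with a given value of this pair. Each of them, except possibly the last, deletes its set $S_0$. The gains of their anchors are therefore more than $B_0/m$ apart. By (\ref{e:invariant}), these gains lie in an interval of length $12B_0/m$. So there are at most $12$ such duels, and at most $24K$ in all.

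Finally, consider an initial segment of length $t\ge1$ of a round. The round was not stopped after $t-1$ steps, and rounding adds at most $1$ to the reward. Hence
\[
 G_t\ge\widetilde G_{t-1}-1\ge g_0t-2B_0-2\ge g_0t-3B_0 .
\]
Since $B_0\le B(M)$, inequality (\ref{e:invariant}) gives $t(g_M-g_0)\le12B(M)$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{The true MDP survives}

\begin{lem}\label{l:survive}
The true MDP $M$ is deleted from $\cP$ before time $T$ with probability at most $\delta$.
\end{lem}

\begin{proof}
For the analysis, let the interaction continue beyond time $T$, so that no round is cut short. Condition on the history up to the start of a duel. If the first $s$ rounds of this duel are played and are all shorter than $T$, let $\Phi_s$ be the value of $W_0W_1/L(M)$ after them. Otherwise let $\Phi_s=0$. Note that $L(M)>0$ almost surely, and that $\Phi_0\le N^2$.

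By (\ref{e:posterior}), a round with a trajectory $\omega$ shorter than $T$ multiplies $\Phi$ by
\[
 \frac{\bigl(\E_{M'\sim\mu_0}\sqrt{P^\pi_{M'}(\omega)}\bigr)\bigl(\E_{M'\sim\mu_1}\sqrt{P^\pi_{M'}(\omega)}\bigr)}{P^\pi_M(\omega)},
\]
because the probabilities of the actions cancel in this ratio. By (\ref{e:round}) and (\ref{e:rho}), we get $\E\Phi_{s+1}\le(1-\rho)\E\Phi_s$. Therefore
\[
 \Pr(\Phi_J\ge1)\le N^2\exp(-\rho J)\le\delta/(24K).
\]

Suppose that this duel deletes $M$ before time $T$. The deleted side is the lighter one, so $\min\{W_0,W_1\}\ge\sqrt{L(M)}>0$. Thus all $J$ rounds were played, all were shorter than $T$, and $\Phi_J\ge1$. A union bound over at most $24K$ duels finishes the proof.
\end{proof}

\subsection{Putting the parts together}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (i) was proved above. By Lemmas~\ref{l:count} and~\ref{l:survive}, with probability at least $1-\delta$, the regret at every time in question is at most
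\[
 24K\cdot J\cdot15B(M).
\]
Here $B(M)\le42(R(M)+\sigma_M)$ and $J=O(kT^{1/k}\log(NT/\delta))$. This is part (ii).

For part (iii), every round takes at least one step, so the planner is called at most $T$ times. Its MDPs have $O(|\X|T^3)$ states. So the program (\ref{e:LP}) has $(|\X|T)^{O(k)}(N+|A|)$ variables and constraints.

We have described the algorithm with exact square roots. For rational input, the local distances and the weights can be computed within a factor of $2$ in polynomial time, using the identity $2d(p,p')=\sum(p-p')^2/(\sqrt p+\sqrt{p'})^2$. The estimates of Appendix~\ref{a:planner} are multiplicative, and $\Al(f/2)\ge\Al(f)/2$ by the telescoping sum in Lemma~\ref{l:consensus}. An approximate comparison of $W_0$ and $W_1$ replaces the threshold $1$ for $\Phi_J$ by another constant. So these approximations affect only the absolute constants of the algorithm.
\end{proof}

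\begin{proof}[Proof of Corollary~\ref{c:minimax}]
Run POIM with the constant profiles $R=\sigma,2\sigma,4\sigma,\dots$, always with parameters $T$ and $\delta/(K+2)$. Whenever a run gives up, start the next one from the current state. By part (i), no run with $R>R^*$ gives up. Since $R^*\le T$, there are at most $K+2$ runs, and the last has $R\le\max\{\sigma,2R^*\}$. Part (ii) applies to each run, and the bounds add up geometrically.
\end{proof}

\section{The proof of Proposition~\ref{p:start}}

Take a CNF formula with $v$ variables and $c$ nonempty clauses, none of them a tautology. Let $T$ be an even number that is a sufficiently large polynomial in $v$ and $c$. The states are $1,\dots,v$, a \emph{maze} and a \emph{goal}. The goal pays $1$ and the other states pay nothing. The actions are $1,\dots,T$.

There is one MDP for each clause $\Gamma$ and action $a^*$, so $N=cT$. In state $i$, the parity of the action gives a value to variable $i$. If this value satisfies $\Gamma$, the agent moves to the goal. Otherwise it moves to $i+1$, or to the maze if $i=v$. In the maze, $a^*$ leads to the goal and the other actions stay. At the goal, action $1$ leads to state $1$ and the other actions stay. These MDPs are communicating and have $g_M=1$. Taking for $h$ the negative distance to the goal shows that $D_M\le v+1$. If the formula is satisfiable, then playing a satisfying assignment achieves $R=v$ from $x_0=1$.

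Run the assumed algorithm with $R=v$, and feed it the states $1,\dots,v$ followed by the maze, whatever it does. If it halts or exceeds its time bound, complete its actions arbitrarily. Its first $v$ actions define an assignment. If this assignment violates a clause, then at least $T/2$ of the $cT$ MDPs are consistent with the first $T/2$ steps of the simulation, in which no reward is paid.

Suppose that the formula is satisfiable, but the assignment fails with probability at least $1/2$. Regret is nonnegative in these MDPs, so in one of them the expected regret is at least
\[
 \frac12\cdot\frac1{2c}\cdot\frac T2=\frac{T}{8c}.
\]
This exceeds the assumed bound $O\bigl(T^\epsilon\log(cT)\,(v+\sqrt{vT})\bigr)$, a contradiction. So the simulation finds a satisfying assignment with probability at least $1/2$ whenever one exists, and $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
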